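# Distributed PAC Learning from Quantum Data: When Collaboration Starts to Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $K$ clients with quantum data gain by collaborating over classical channels when each can measure its own samples jointly. For classes of $M$ measurements that split into $m$ compatible subclasses, we prove that the minimax per-client sample complexity is $\Theta(\lceil\min\{1,m/K\}\,\epsilon^{-2}\log M\rceil)$, provided that $M$ exceeds a fixed polynomial in $m/\epsilon$. Thus the first $m$ clients can be worth no more than one, up to a constant factor, and the speedup is linear afterwards. The lower bound allows unlimited classical interaction. For an arbitrary compatibility graph, the threshold is its fractional clique cover number. We also determine the threshold for randomly signed copies of any Pauli family at high accuracy. Finally, we characterize the possible speedup curves: up to constants, every nondecreasing $S(K)$ with $S(1)=1$ and $S(K)/K$ nonincreasing occurs, and no other does.

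**Keywords:** Distributed Learning · Quantum Data · PAC Learning · Uncertainty Relations.

## 1 Introduction

Devices with classical data can pool their samples, so $K$ of them each need a $1/K$ fraction of what one device needs. Devices with quantum data and classical links can pool only measurement outcomes. The value of collaboration then depends on how much is lost by measuring the local datasets separately.

Quantum PAC (QPAC) learning [15] gives this question a precise form. The learner receives labeled quantum states and must select a nearly optimal measurement from a class $\mathcal C$. If $\mathcal C$ splits into $m$ compatible subclasses, the `QERM` algorithm of [15] uses $O(m\epsilon^{-2}\log|\mathcal C|)$ samples at constant confidence. Tao et al. [22] introduced the distributed problem, and their algorithm `DQERM-AVG` divides this bound by $K$.

A learner working alone, however, can do much better than `QERM` by measuring its samples jointly. Improving on threshold search [1], Chen, O'Donnell, Pelecanos and Wright [6, Appendix A] showed that $O(\epsilon^{-2}\log|\mathcal C|)$ samples suffice, whatever $m$ is. The factor $m$ might therefore be an artifact of measuring one sample at a time. This suggests our first question:

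> ***Q1.*** *If clients may use arbitrary local measurements, does the compatibility partition still govern the per-client sample complexity? How many clients are needed to beat one?*

Once the speedup need not be linear, its shape is also in question:

> ***Q2.*** *Which functions of $K$ occur as the speedup of a concept class?*

The closest lower bounds concern measurements on $n$ copies at a time. For particular families of observables in dimension $d$ and $n=O(1/\epsilon)$, Chen, Cotler, Huang and Li [3] show that $\Omega(d/(n\epsilon^2))$ copies are needed in total. Chen, Gong and Ye [4] obtain $\Omega(\min\{d/(n\epsilon^2),1/(n^3\epsilon^4)\})$ for Pauli observables in the same regime. Chen, Gong and Zhou [5] limit the gain over single-copy measurements to $O(n)$ at sufficiently high accuracy. These bounds lose a factor of at least $n$ and do not contain $\log|\mathcal C|$. Das and Magner [10] separate joint from single-copy QPAC learners. Answering **Q1** requires a bound that loses nothing for $n$ up to order $\epsilon^{-2}\log|\mathcal C|$.

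**Table 1.** Per-client sample complexity at constant confidence, with $M=|\mathcal C|$ and rounding omitted. Here $m^*\le m$ is the fractional compatibility number, and $\kappa$ is defined in (4). Our lower bounds assume (1).

| Result | Per-client samples | Tight for all $K$? |
|---|---|---|
| `DQERM-AVG` [22] | $O(\frac{m}{K\epsilon^2}\log M)$ | ✗ |
| `DQERM-RR` [22] | $O(\lceil\frac mK\rceil\frac{1}{\epsilon^2}\log M)$ | ✗ |
| One client, joint measurement [6] | $O(\frac1{\epsilon^2}\log M)$ | ✗ |
| Minimax, any graph (Thms. 1, 2) | $\Theta(\min\{1,\frac{m^*}{K}\}\frac1{\epsilon^2}\log M)$ | ✓ |
| Signed Pauli families, small $\epsilon$ (Thm. 3) | $\Theta(\min\{1,\frac{\kappa}{K}\}\frac1{\epsilon^2}\log M)$ | ✓ |

Our contributions are the following.

- We answer **Q1** by determining the minimax rate for every compatibility graph (Theorems 1 and 2). The upper bound combines known tools. The matching lower bound is the main result.
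- We determine the rate for individual classes built from any family of Pauli observables (Theorem 3). This gives hard classes on $O(\log M)$ qubits.
- We answer **Q2** up to absolute constants (Theorem 4). For example, the speedup can be $\sqrt K$ or $1+\log K$ over any prescribed range of $K$.

All proofs are in the appendix.

## 2 Problem Formulation

**System Model.** There are $K$ clients and a coordinator. Each client may apply any quantum operation to its own samples and keep quantum memory between rounds. Classical communication and shared randomness are unlimited. There is no quantum communication or shared entanglement. Hilbert spaces carrying data are finite-dimensional, and logarithms are natural.

**Quantum Data Model.** Each client holds $n$ independent samples from an unknown distribution $\mathcal D$ over labeled states. Equivalently, it holds $n$ copies of $\rho_{XY}=\mathbb E_{\mathcal D}[\rho\otimes|y\rangle\langle y|]$. A predictor $\mathcal M$ is a POVM whose outcome is a label. For a loss with values in $[0,1]$, its risk is $L_{\mathcal D}(\mathcal M)=\operatorname{tr}(A_{\mathcal M}\rho_{XY})$ for an operator $0\preceq A_{\mathcal M}\preceq I$.

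Our lower bounds use labels $\pm1$ and the 0-1 loss. We identify a Hermitian unitary $O$ with the sharp predictor $\{(I\pm O)/2\}$.

**QPAC Learning Goal.** We fix the failure probability at $1/3$.

**Definition 1 (Sample Complexity and Speedup).** *Let $n_{\mathcal C}(\epsilon,K)$ be the least positive $n$ for which some protocol, for every $\mathcal D$, outputs with probability at least $2/3$ a predictor in $\mathcal C$ whose risk is within $\epsilon$ of the best in $\mathcal C$. The speedup is $S_{\mathcal C}(K)\triangleq n_{\mathcal C}(\epsilon,1)/n_{\mathcal C}(\epsilon,K)$.*

**Definition 2 (Compatibility Pattern).** *A class of sharp predictors has pattern $G=(V,E)$ if it splits into bins $C_v$, $v\in V$, such that predictors in the same bin or in adjacent bins commute. The fractional compatibility number $m^*(G)$ is the least total weight of a nonnegative weighting of the cliques of $G$ that covers each vertex with weight at least one.*

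A compatibility partition into $m$ subclasses is the case of the edgeless graph, where $m^*=m$.

## 3 The `DQERM-FC` Algorithm

**Design of `DQERM-FC`.** We modify `DQERM-AVG` by sampling from a fractional cover, as is done for Pauli observables in [4, 16]. Normalizing an optimal cover gives a random clique that contains each $v$ with probability $p_v\ge1/m^*$.

> **Algorithm 1: `DQERM-FC`**
>
> **Input:** A class with pattern $G$, and $K$ clients with $n$ samples each.
>
> **Output:** A predictor in the class.
>
> 1. **Coordinator** broadcasts the distribution of the random clique.
> 2. **Each client**, for each sample, draws a clique $Q$ and jointly measures the predictors in its bins.
> 3. For every $v$ and $\mathcal M\in C_v$, it records the observed loss divided by $p_v$ if $v\in Q$, and zero otherwise.
> 4. **Coordinator** collects the average $\bar L(\mathcal M)$ of the $Kn$ records for each $\mathcal M$ and returns a minimizer.

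**Sample Complexity.** Lemma 1 controls the error of `DQERM-FC`. When $K<m^*$, it is better to let one client work alone, using Lemma 2.

**Lemma 1.** *For every predictor and $0<t\le1$, $\Pr(|\bar L(\mathcal M)-L_{\mathcal D}(\mathcal M)|>t)\le2\exp(-Knt^2/(3m^*))$.*

**Lemma 2 (Learning Alone [6, Appendix A]).** *For every finite class $\mathcal C$, some joint measurement on $n$ samples has expected excess risk at most $\sqrt{\log|\mathcal C|/n}$ for all $\mathcal D$.*

**Theorem 1.** *Every class of at most $M\ge2$ predictors with pattern $G$ satisfies*
$$n_{\mathcal C}(\epsilon,K)=O\left(\left\lceil\min\left\{1,\frac{m^*(G)}K\right\}\frac{\log M}{\epsilon^2}\right\rceil\right).$$

## 4 A Matching Lower Bound via Uncertainty Relations

**Design of the Hard Class.** Throughout this section, $V$ is a finite set and
$$0<\epsilon\le1/4,\qquad M\ge(|V|/\epsilon)^a,\tag{1}$$
where $a$ is a sufficiently large absolute constant. Put
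$$\theta=4\epsilon,\qquad\Lambda=\lfloor(M/|V|)^{1/21}\rfloor,\qquad J=\Lambda^3,\qquad s=\Lambda^{21}.$$
For large $a$ we have $\Lambda\ge M^{1/22}\ge(|V|/\epsilon)^4$, and $\Lambda$ exceeds any absolute constant needed below.

A *system* consists of Hermitian unitaries $O_{x,v}$ on spaces $H_x$ of dimension $d_x$, for $x\in[J]$ and $v\in V$. Given words $h_1,\dots,h_s\in\{\pm1\}^J$, its *signed class* consists of the at most $M$ predictors
$$\mathcal M_{v,i}=\bigoplus_{x\in[J]}h_i(x)\,O_{x,v},\qquad v\in V,\ i\in[s].$$
This class has pattern $G$ if $O_{x,u}$ and $O_{x,v}$ commute for all $x$ and all edges $uv$.

The hard distribution $\mathcal D_{v,i}$ is the one with average state
$$\rho_{v,i}=\frac1{2J}\bigoplus_{x\in[J]}\sum_{y=\pm1}\frac{I+\theta y\,h_i(x)O_{x,v}}{d_x}\otimes|y\rangle\langle y|.\tag{2}$$
Under it, $\mathcal M_{v,i}$ has risk $1/2-2\epsilon$.

**From Uncertainty to Sample Complexity.** A *density* on $\{\pm1\}^B$ is a function $f\ge0$ with mean one under the uniform measure. Write $\operatorname{Ent}f=\mathbb E[f\log f]$, and define the noise operator by
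$$Tf(u)=\mathbb E_b[f(b)\Gamma_b(u)],\qquad\Gamma_b(u)=\prod_{x\in B}(1+\theta b_xu_x).$$
For a state $\sigma$ on $\bigotimes_{x\in B}H_x$, let $f^\sigma_v$ be the density of the outcomes when $O_{x,v}$ is measured on each factor.

**Definition 3 (Uncertain System).** *A system is $\kappa$-uncertain if there is a probability distribution $\pi$ on $V$ such that, for every nonempty $B\subseteq[J]$ and every state $\sigma$ on $\bigotimes_{x\in B}H_x$,*
$$\sum_v\pi_v\operatorname{Ent}(Tf_v^\sigma)\le\theta^2|B|/\kappa.\tag{3}$$

Uncertainty alone cannot give a lower bound, since Lemma 2 holds for every class. Locality enters through the next lemma. It says that random words look uniform to all products of local likelihood ratios with small total entropy, even those chosen after seeing the words. It is a uniform variant of soft covering [23], proved by Maurey's sampling method [19].

Call $g:\{\pm1\}^J\to[0,\infty)$ *admissible* if $g(u)=\prod_k(Tf_k)(u_{B_k})$ for densities $f_k$ and disjoint nonempty sets $B_k\subseteq[J]$ satisfying
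$$\sum_k|B_k|\le\Lambda,\qquad\theta^2|B_k|\le\log\Lambda\ \text{ for all }k,\qquad\operatorname{Ent}g\le\tfrac1{100}\log\Lambda.$$

**Lemma 3 (Uniform Covering).** *With probability at least $3/4$ over independent uniform words, every admissible $g$ satisfies $\frac1s\sum_i\min\{g(h_i),\Lambda\}\ge0.9$.*

**Lemma 4.** *Let a system be $\kappa$-uncertain with $0<\kappa\le|V|$. For at least half of all choices of words, the following holds for every $K$. If*
$$n\le\min\left\{1,\frac{\kappa}{1000K}\right\}\frac{\log\Lambda}{\theta^2},$$
*then every protocol for the signed class fails with probability greater than $3/4$ on some $\mathcal D_{v,i}$.*

**Uncertain Systems for Every Graph.** The difficulty in (3) is that $\sigma$ may be entangled. Anticommuting observables, for instance, have commuting tensor squares. We instead use the generators of a right-angled Coxeter group.

The proof uses projections onto words with a given first letter, a device familiar from free groups [14]. Related operator-norm inequalities appear in [8, 18] for graph products and in [9] for products of free groups. Combining these projections with the logarithmic Sobolev inequality gives an entropy bound whose constant does not depend on the number of copies.

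**Lemma 5 (Many-Copy Uncertainty Relation).** *For every graph $G$ and every $J$, there are a distribution $\pi$ and a system commuting along the edges of $G$ such that, for all nonempty $B$ and all $\sigma$,*
$$\sum_v\pi_v\operatorname{Ent}f_v^\sigma\le3|B|/m^*(G).$$
*This system is $(m^*(G)/3)$-uncertain.*

**Theorem 2.** *For every graph $G=(V,E)$ and all $\epsilon,M$ satisfying (1), there is a class $\mathcal C$ of at most $M$ sharp binary predictors with pattern $G$ such that, for all $K\ge1$ simultaneously,*
$$n_{\mathcal C}(\epsilon,K)=\Theta\left(\left\lceil\min\left\{1,\frac{m^*(G)}K\right\}\frac{\log M}{\epsilon^2}\right\rceil\right).$$
*The implied constants are absolute.*

For this class the speedup is $\Theta(\max\{1,K/m^*\})$ until one sample per client suffices. In particular, the rate of `DQERM-AVG` is minimax optimal among all protocols when $K\ge m$ and (1) holds.

Theorem 2 also applies to a single learner that adaptively measures blocks of $n$ copies. For $n\le c\,\epsilon^{-2}\log M$, it needs $\Omega(m^*\epsilon^{-2}\log M)$ copies in total, just as for $n=1$. Enlarging the block by a constant factor then removes the entire factor $m^*$. The lower bound extends to shadow tomography, since estimating all risks to within $\epsilon/2$ suffices for learning.

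**Pauli Classes.** Individual classes can have a smaller threshold than the worst case for their pattern. For Pauli strings $P=(P_v)_{v\in V}$, consider the quantity that governs single-copy Pauli estimation [4]:
$$\frac1{\kappa(P)}\triangleq\min_\pi\max_\sigma\sum_v\pi_v\operatorname{tr}(\sigma P_v)^2.\tag{4}$$
Here $\sigma$ is a single-copy state, and $1\le\kappa(P)\le|V|$. At high accuracy, this quantity also controls entangled states on any number of copies.

**Lemma 6.** *If $\theta^2|V|\le1$, the system $O_{x,v}=P_v$ is $\kappa(P)$-uncertain.*

**Theorem 3.** *Assume (1) and $\epsilon\le1/(4\sqrt{|V|})$. For at least half of all choices of words, the class $\mathcal C=\{\operatorname{diag}(h_i)\otimes P_v\}$ satisfies, for all $K\ge1$,*
$$n_{\mathcal C}(\epsilon,K)=\Theta\left(\left\lceil\min\left\{1,\frac{\kappa(P)}K\right\}\frac{\log M}{\epsilon^2}\right\rceil\right).$$

For example, the nonidentity Pauli strings on $q$ qubits have $\kappa=m=2^q+1$, and the signed class acts on $O(\log M)$ qubits.

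## 5 The Possible Speedup Curves

**Necessary Conditions.** Extra clients can be ignored, and one client can simulate several. Hence every class satisfies
$$S_{\mathcal C}(K)\le S_{\mathcal C}(K')\le\lceil K'/K\rceil\,S_{\mathcal C}(K)\qquad\text{for }K\le K'.$$
Call $S$ *regular* if $S(1)=1$, $S(K)$ is nondecreasing, and $S(K)/K$ is nonincreasing. The inequalities show that $S_{\mathcal C}$ is within a factor of two of the regular function $K\mapsto\min_{j\le K}(K/j)S_{\mathcal C}(j)$.

**Sufficiency.** By combining classes with different thresholds, we show that there is no other constraint.

**Theorem 4.** *Let $0<\epsilon\le1/4$, and let $S$ be regular on $[K_0]$. For every sufficiently large $A$, there is a finite class $\mathcal C$ of sharp binary predictors such that*
$$n_{\mathcal C}(\epsilon,K)=\Theta\left(\frac{A}{\epsilon^2S(K)}\right)\qquad\text{for all }K\in[K_0].$$
*In particular, $S_{\mathcal C}(K)=\Theta(S(K))$ on $[K_0]$. The implied constants are absolute.*

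## 6 Conclusion

Joint measurements remove the compatibility number from the centralized sample bound. In distributed learning it returns as the worst-case number of clients needed before collaboration helps. Mixing such thresholds produces every speedup curve that monotonicity and simulation allow.

Three questions remain. We have not determined the rate for classes smaller than (1) permits, or the dependence on a vanishing failure probability. Also, outside the setting of Theorem 3, our construction gives a finite dimension but no explicit bound on it.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 1.** The $Kn$ records for $\mathcal M\in C_v$ are independent and lie in $[0,m^*]$. Each has mean $L_{\mathcal D}(\mathcal M)$ and second moment at most $1/p_v\le m^*$. Apply Bernstein's inequality. ∎

**Proof of Lemma 2.** We recall the argument of [6] to fix the constant. By the minimax theorem, it suffices to treat a known, finitely supported prior on $\rho_{XY}$. Let a classical register $Z$ hold the index of a best predictor, and let $R_1,\dots,R_n$ hold the samples. Since $I(Z;R_1\cdots R_n)\le\log|\mathcal C|$, the chain rule gives a $t$ with
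$$\eta\triangleq I(Z;R_t\mid R_{<t})\le\frac{\log|\mathcal C|}{n}.$$

By the Fawzi–Renner theorem [12], some channel $R_{<t}\to ZR_{<t}$ recovers the state of $ZR_{\le t}$ from that of $R_{\le t}$ with squared fidelity at least $e^{-\eta}$. The trace distance is therefore at most $\sqrt\eta$.

The learner applies this channel and measures $Z$. Consider the effect $\sum_j|j\rangle\langle j|\otimes A_{\mathcal M_j}$ on $ZR_t$. Its mean in the recovered state is the learner's average risk, and its mean in the true state is the average optimal risk. These differ by at most $\sqrt\eta$. ∎

**Proof of Theorem 1.** If $K\ge m^*$, use Lemma 1 with $t=\epsilon/2$ and a union bound. Otherwise, use Lemma 2 at one client with $n=\lceil9\epsilon^{-2}\log M\rceil$, and apply Markov's inequality. ∎

### B Proof of Lemma 3

Let $g=\prod_kg_k$ be admissible, with $g_k=Tf_k$. There are at most $\Lambda$ factors, and they are independent when $u$ is uniform. We construct a function below $\min\{g,\Lambda\}$ with mean close to one, then approximate it within a small family.

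*Step 1: truncate the kernels.* Define
$$\tilde g_k(u)=\mathbb E_b\big[f_k(b)\min\{\Gamma_b(u_{B_k}),\Lambda^3\}\big],\qquad\tilde g=\prod_k\tilde g_k\le g.$$
For every $b$ we have $\mathbb E_u\Gamma_b=1$ and $\mathbb E_u\Gamma_b^2=(1+\theta^2)^{|B_k|}\le\Lambda$. Truncation removes at most $\Gamma_b^2/\Lambda^3$ pointwise. Hence $1-\Lambda^{-2}\le\mathbb E\tilde g_k\le1$, and $\mathbb E\tilde g\ge1-1/\Lambda$.

*Step 2: truncate the product.* For a nonnegative vector $z$, let
$$\Phi(z)=\min\Big\{\prod_kz_k,\ \Lambda,\ \Lambda^3\min_kz_k\Big\},\qquad F=\Phi\big((\tilde g_k)_k\big).$$
Then $0\le F\le\min\{g,\Lambda\}$. Moreover, $F=\tilde g$ unless $\tilde g>\Lambda$ or some $\tilde g_k<\Lambda^{-2}$. Since $t\log t\ge-1$,
$$\mathbb E[\tilde g\,\mathbf 1_{\tilde g>\Lambda}]\le\mathbb E[g\,\mathbf 1_{g>\Lambda}]\le\frac{\operatorname{Ent}g+1}{\log\Lambda}\le0.01+\frac1{\log\Lambda}.$$
By independence, $\mathbb E[\tilde g\,\mathbf 1_{\tilde g_k<\Lambda^{-2}}]\le\Lambda^{-2}$ for each $k$. Therefore
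$$\mathbb EF\ge0.99-\frac1{\log\Lambda}-\frac2\Lambda\ge0.97.$$

*Step 3: approximate.* For each $k$, draw $\Lambda^{17}$ independent strings $b$ with density $f_k$ and average their truncated kernels. By Hoeffding's inequality, at any fixed point this average differs from $\tilde g_k$ by more than $\Lambda^{-5}$ with probability at most $2e^{-2\Lambda}$. The cube $\{\pm1\}^{B_k}$ has at most $2^\Lambda$ points. So some choice of strings gives an average $g'_k$ with $\|g'_k-\tilde g_k\|_\infty\le\Lambda^{-5}$.

As a function of one coordinate, $\Phi$ has the form $\min\{\alpha z_k,\beta\}$ with $0\le\alpha\le\Lambda^3$. Thus $F'=\Phi((g'_k)_k)$ satisfies
$$\|F'-F\|_\infty\le\Lambda\cdot\Lambda^3\cdot\Lambda^{-5}=1/\Lambda.$$
The function $F'$ is specified by the blocks and the strings. It therefore belongs to a fixed family of at most $(\Lambda+1)^J2^{\Lambda^{18}}\le e^{\Lambda^{18}}$ functions with values in $[0,\Lambda]$.

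*Step 4: draw the words.* For each member $F'$ of this family, Hoeffding's inequality gives
$$\Pr\Big(\frac1s\sum_iF'(h_i)<\mathbb EF'-0.01\Big)\le\exp(-2\cdot10^{-4}\Lambda^{19}).$$
For large $\Lambda$, with probability at least $3/4$ none of these events occurs. In that case, every admissible $g$ satisfies
$$\frac1s\sum_i\min\{g(h_i),\Lambda\}\ge\frac1s\sum_iF(h_i)\ge0.97-0.01-\frac2\Lambda\ge0.9.\qquad∎$$

### C Proof of Lemma 4

*Step 1: a successful learner identifies the word.* By (2),
$$L_{\mathcal D_{v,i}}(\mathcal M_{u,j})=\frac12-\frac\theta2\cdot\frac1J\sum_xh_i(x)h_j(x)\frac{\operatorname{tr}(O_{x,v}O_{x,u})}{d_x}.$$
The normalized traces are real and lie in $[-1,1]$. For $i\ne j$ and random words, the average over $x$ exceeds $1/3$ with probability at most $e^{-J/18}$. There are at most $\Lambda^{44}$ tuples $(u,v,i,j)$. So for at least half of all choices of words, no such average exceeds $1/3$ and the conclusion of Lemma 3 holds.

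Fix such words, which do not depend on $K$ or $n$. Under $\mathcal D_{v,i}$, any predictor $\mathcal M_{u,j}$ with $j\neq i$ has excess risk at least $\theta/3>\epsilon$.

*Step 2: the likelihood ratio factors.* A protocol using local operations and classical communication implements a separable measurement [7]. After refining its outcomes, we may take it to be a finite POVM with elements $\bigotimes_{k=1}^KE_{\omega,k}$, where $E_{\omega,k}\succeq0$. Let $\hat\imath(\omega)$ be the word index of its output.

Put $N=Kn$, and let $I_k\subseteq[N]$ index the samples of client $k$. The assumption on $n$ gives
$$N\le|V|\theta^{-2}\log\Lambda\le\sqrt\Lambda\log\Lambda\le\Lambda.$$
The state $\rho_{v,i}^{\otimes N}$ is block diagonal in $z=(x_t,y_t)_{t\in[N]}$, and $z$ is uniform. Let $E^z_{\omega,k}$ be the corresponding diagonal block of $E_{\omega,k}$. For each $z$ we have $\sum_\omega\bigotimes_kE^z_{\omega,k}=I$, so
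$$P_0(z,\omega)=(2J)^{-N}\,\frac{\prod_k\operatorname{tr}E^z_{\omega,k}}{\prod_td_{x_t}}$$
is a probability distribution.

For a pair with $P_0(z,\omega)>0$, put $\sigma_k=E^z_{\omega,k}/\operatorname{tr}E^z_{\omega,k}$. Under $\mathcal D_{v,i}$, this pair has probability
$$P_0(z,\omega)\prod_k\operatorname{tr}\Big(\sigma_k\bigotimes_{t\in I_k}\big(I+\theta y_th_i(x_t)O_{x_t,v}\big)\Big).\tag{5}$$

*Step 3: most bins give admissible functions.* The $x_t$ are all distinct with $P_0$-probability at least $1-N^2/J\ge0.99$. Fix such a pair $(z,\omega)$, and let $B_k=\{x_t:t\in I_k\}$.

Let $f_{k,v}$ be the density $f_v^{\sigma_k}$ with coordinate $x_t$ multiplied by $y_t$. The product in (5) equals $g_v(h_i)$, where $g_v(u)=\prod_k(Tf_{k,v})(u_{B_k})$. Sign changes commute with $T$ and preserve entropy, and entropy adds over disjoint blocks. Hence (3) gives
$$\sum_v\pi_v\operatorname{Ent}g_v\le\frac{N\theta^2}\kappa\le\frac{\log\Lambda}{1000}.$$
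Also $\theta^2|B_k|=\theta^2n\le\log\Lambda$. By Markov's inequality, $g_v$ is admissible for a set of $v$ of $\pi$-measure at least $0.9$. For each such $v$, Lemma 3 yields
$$\frac1s\sum_{i\ne\hat\imath(\omega)}g_v(h_i)\ge0.9-\frac\Lambda s\ge0.89.$$

Now draw $v$ from $\pi$ and $i$ uniformly. Summing (5) over these pairs $(z,\omega)$ gives
$$\Pr(\hat\imath\ne i)\ge0.99\cdot0.9\cdot0.89>3/4.$$
By Step 1, the protocol fails with at least this probability on some $\mathcal D_{v,i}$. ∎

### D Proofs of Lemma 5 and Theorem 2

We first record a known comparison between noise and erasures [20, 21]. The relative entropy of a sign with mean $\mu$ from a uniform sign is
$$\gamma(\mu)=\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}.$$
This function is convex and satisfies $\gamma(\theta\mu)\le\theta^2\gamma(\mu)$ and $\gamma(\mu)\le\mu^2$.

**Lemma 7.** *Let $b\in\{\pm1\}^n$ have density $f$. Independently, let $R$ contain each coordinate with probability $\theta^2$. Put $\mu_t=\mathbb E[b_t\mid R\cap[t-1],\,b_{R\cap[t-1]}]$. Then*
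$$\operatorname{Ent}(Tf)\le\theta^2\sum_t\mathbb E\gamma(\mu_t)\le\theta^2\operatorname{Ent}f.$$

*Proof.* The left side is the relative entropy between the outputs of the noise channel on input $f$ and on uniform input. One coordinate at a time, replace the noise by the channel that keeps the bit with probability $\theta^2$ and otherwise erases it. Under uniform input, the output coordinates remain independent.

Apply the chain rule with the replaced coordinate last. If its input has mean $\mu$ given the other outputs, its contribution changes from $\gamma(\theta\mu)$ to $\theta^2\gamma(\mu)$. So the relative entropy does not decrease.

After all replacements, the chain rule in the natural order gives the middle expression. Finally, Jensen's inequality gives $\mathbb E\gamma(\mu_t)\le\mathbb E\gamma(\mathbb E[b_t\mid b_{<t}])$, and these bounds sum to $\operatorname{Ent}f$. ∎

**Proof of Lemma 5.** By linear programming duality, there are weights $w_v\ge0$ with total $m^*$ such that every clique has weight at most one. Set $\pi_v=w_v/m^*$.

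*Step 1: a packing inequality.* Consider the right-angled Coxeter group
$$W=\langle r_v,\ v\in V\mid r_v^2=1,\ \ r_ur_v=r_vr_u\text{ for }uv\in E\rangle.$$
Left multiplication by $r_v$ changes word length by exactly one. Call $v$ a *descent* of $\xi\in W$ if $r_v\xi$ is shorter than $\xi$. The descents of any element generate a finite subgroup [11, Lemma 4.7.2]. Two nonadjacent generators generate an infinite group, so the descents form a clique.

Let $\lambda$ be the left regular representation of $W^J$, and let $r_{x,v}$ denote $r_v$ in coordinate $x$. Let $\Pi_{x,v}$ project onto the basis vectors whose coordinate $x$ has $v$ as a descent. These projections are diagonal, and so
$$\sum_vw_v\Pi_{x,v}\preceq I\qquad\text{for every }x.\tag{6}$$

*Step 2: an operator inequality.* Fix $v$ and $B$. Label the shorter element of each pair $\{\xi,r_v\xi\}$ by $0$ and the longer by $1$. This identifies $\ell^2(W^J)$ with $(\mathbb C^2)^{\otimes B}$ tensored with another Hilbert space. For $x\in B$, the operator $\lambda(r_{x,v})$ flips qubit $x$, and $\Pi_{x,v}$ is $|1\rangle\langle1|$ on that qubit.

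Identify the basis vector indexed by $R\subseteq B$ with the function $\prod_{x\in R}b_x$ on $\{\pm1\}^B$. Then $\lambda(r_{x,v})$ is multiplication by $b_x$, and $\sum_{x\in B}\Pi_{x,v}$ multiplies this basis function by $|R|$.

Let $\varphi$ be a real function with $\mathbb Ee^\varphi\le1$. For every real $\psi$ with $\mathbb E\psi^2=1$, Gibbs' inequality and the logarithmic Sobolev inequality on the cube [13] give
$$\mathbb E[\psi^2\varphi]\le\operatorname{Ent}(\psi^2)\le2\sum_{R\subseteq B}|R|\,\hat\psi(R)^2.$$
Both ends are quadratic forms of real symmetric matrices. Evaluating $\varphi$ through its multilinear expansion, we obtain
$$\lambda\big(\varphi((r_{x,v})_{x\in B})\big)\preceq2\sum_{x\in B}\Pi_{x,v}.\tag{7}$$

Put $\eta=1/(2m^*)$. For any densities $(f_v)_{v\in V}$ on $\{\pm1\}^B$, define
$$\varphi_v=\log\frac{f_v+\eta}{1+\eta},\qquad\zeta=\sum_vw_v\,\varphi_v\big((r_{x,v})_{x\in B}\big).$$
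Since $\mathbb Ee^{\varphi_v}=1$, inequalities (6) and (7) give $\lambda(\zeta)\preceq2|B|\,I$.

*Step 3: pass to finite dimension.* The group $W^J$ is a finitely generated Coxeter group. By Magee and Thomas [17, Corollary 1.2], it has finite-dimensional unitary representations $\varrho_l$ such that $\|\varrho_l(\zeta)\|\to\|\lambda(\zeta)\|$ for every $\zeta\in\mathbb C[W^J]$. Adding a large scalar shows that the top of the spectrum also converges when $\zeta$ is self-adjoint.

The elements $\zeta$ from Step 2, over all $B$ and all densities, form a compact subset of a finite-dimensional space. In any unitary representation, the top of the spectrum is 1-Lipschitz in the $\ell^1$ norm of the coefficients. The convergence is therefore uniform on this set. So some $l$ satisfies
$$\varrho_l(\zeta)\preceq(2|B|+\tfrac12)\,I$$
for all these elements at once.

The same inequality holds in an irreducible subrepresentation $\varrho$ of $\varrho_l$. An irreducible unitary representation of a direct product factors, so $\varrho=\bigotimes_x\varrho^{(x)}$ for unitary representations $\varrho^{(x)}$ of $W$. Set $O_{x,v}=\varrho^{(x)}(r_v)$. These are Hermitian unitaries that commute along the edges of $G$.

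*Step 4: conclude.* Given $B$ and $\sigma$, take $f_v=f_v^\sigma$. The operator $\varrho(\zeta)$ acts only on the factors in $B$, and $\mathbb E[f_v\varphi_v]\ge\operatorname{Ent}f_v-\eta$. Thus
$$\sum_vw_v\operatorname{Ent}f_v\le\operatorname{tr}(\sigma\varrho(\zeta))+\tfrac12\le2|B|+1\le3|B|.$$
Dividing by $m^*$ proves the first claim, and Lemma 7 gives the second. ∎

**Proof of Theorem 2.** Apply Lemma 4 to the system of Lemma 5, with $\kappa=m^*/3\le|V|$. The signed class has pattern $G$ and at most $M$ members. Since $\log\Lambda\ge\frac1{22}\log M$ and $n_{\mathcal C}\ge1$, the lower bound follows. Theorem 1 gives the upper bound. ∎

### E Proofs of Lemma 6 and Theorem 3

**Proof of Lemma 6.** We use a conditioning argument in the spirit of [2]. Order the factors of $\sigma$ as $1,\dots,|B|$. Independently assign each factor to one $v\in V$, choosing each $v$ with probability $\theta^2$, and leave it unassigned with the remaining probability. This is possible because $\theta^2|V|\le1$.

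Fix $t$, and measure each assigned factor before $t$ with its observable $P_v$. Let $\sigma_t$ be the state of factor $t$ conditioned on these assignments and outcomes.

Now fix $v$, let $R$ be the set of factors assigned to $v$, and suppose that $P_v$ is also measured on factor $t$. Measurements on other factors do not change marginals. Given the assignments, the outcomes on $(R\cap[t-1])\cup\{t\}$ therefore follow the corresponding marginal of $f_v^\sigma$. It follows that the variable $\mu_t$ of Lemma 7, for $f=f_v^\sigma$, is a conditional expectation of $\operatorname{tr}(\sigma_tP_v)$. By Lemma 7 and Jensen's inequality,
$$\operatorname{Ent}(Tf_v^\sigma)\le\theta^2\sum_t\mathbb E\big[\operatorname{tr}(\sigma_tP_v)^2\big].$$
The random states $\sigma_t$ are the same for every $v$. Averaging with a minimizer $\pi$ of (4) gives (3). ∎

**Proof of Theorem 3.** Lemmas 4 and 6 give the lower bound, and Lemma 2 gives the upper bound when $K\le\kappa$.

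For $K>\kappa$ we use the measurement of [4]. By the minimax theorem, there is a finitely supported distribution $\nu$ on states such that $\beta_v\triangleq\mathbb E_{\sigma\sim\nu}[\operatorname{tr}(\sigma P_v)^2]\ge1/\kappa$ for all $v$.

For each sample, a client measures $x$ and $y$, leaving some state $\rho'$ on the $d$-dimensional Pauli register. It draws $\sigma\sim\nu$ and applies the POVM $\{U\sigma U/d\}_U$, where $U$ ranges over all $d^2$ Pauli strings. Define signs by $UP_vU=c_v(U)P_v$. Expanding $\sigma$ in the Pauli basis gives
$$\sum_Uc_v(U)\,U\sigma U/d=\operatorname{tr}(\sigma P_v)P_v.$$
Hence $c_v(U)$ has conditional mean $\operatorname{tr}(\sigma P_v)\operatorname{tr}(\rho'P_v)$.

The variable $y\,h_i(x)\,c_v(U)\operatorname{tr}(\sigma P_v)/\beta_v$ therefore has mean $1-2L_{\mathcal D}(\mathcal M_{v,i})$. Its absolute value and its second moment are both at most $\kappa$. By Bernstein's inequality and a union bound, $Kn=O(\kappa\epsilon^{-2}\log M)$ samples estimate all risks to within $\epsilon/2$ with probability at least $2/3$. ∎

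### F Proof of Theorem 4

*Construction.* Take $A$ large enough that $M_j=\lfloor e^{A/S(j)}\rfloor\ge(K_0/\epsilon)^a$ for every $j\in[K_0]$. Let $\mathcal C_j$ be the class from Theorem 2 with size parameter $M_j$ and the edgeless graph on $j$ vertices. Denote its Hilbert space by $H^{(j)}$.

Work on $(\bigoplus_jH^{(j)})\otimes\mathbb C^2$. Extend each $O\in\mathcal C_j$ so that it acts as $O\otimes I$ on block $j$ and as $I\otimes\operatorname{diag}(1,-1)$ on every other block. Let $\mathcal C$ be the union of the extended classes. Commutation within each $\mathcal C_j$ is preserved, and predictors from different classes commute.

*Lower bound.* Fix $K\in[K_0]$. Place the hard distributions for $\mathcal C_K$ in block $K$, with the extra qubit maximally mixed. Predictors in $\mathcal C_K$ keep their risks, and one of them has risk $1/2-2\epsilon$. Every other predictor has risk $1/2$ and is not an acceptable output. A protocol for $\mathcal C$ thus learns $\mathcal C_K$ on its hard distributions. Lemma 4 with $\kappa=K/3$ gives
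$$n_{\mathcal C}(\epsilon,K)=\Omega\left(\frac{\log M_K}{\epsilon^2}\right)=\Omega\left(\frac A{\epsilon^2S(K)}\right).$$

*Upper bound.* We use fresh samples for three stages, each with failure probability at most $1/9$.

1. One client finds an $\epsilon/2$-optimal predictor in $\bigcup_{j\ge K}\mathcal C_j$. Since $S$ is nondecreasing, this union has at most $K_0M_K\le M_K^2$ members. By Lemma 2, $O(A/(\epsilon^2S(K)))$ samples suffice.

2. All clients run `DQERM-FC` for every $\mathcal C_j$ with $j<K$. Different classes commute, so these runs can use the same samples. By Lemma 1, all risks in $\mathcal C_j$ are estimated to within $\epsilon/4$, with failure probability at most $1/(9K_0)$, once $Kn$ reaches
$$O\left(\frac{j\log(18K_0M_j)}{\epsilon^2}\right)=O\left(\frac{jA}{\epsilon^2S(j)}\right)=O\left(\frac{KA}{\epsilon^2S(K)}\right).$$
The last step uses that $S(j)/j$ is nonincreasing. The smallest estimate identifies an $\epsilon/2$-optimal predictor in $\bigcup_{j<K}\mathcal C_j$.

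3. One client estimates the risks of the two candidates to within $\epsilon/4$, using $O(\epsilon^{-2})$ samples, and outputs the better one.

For $K=1$, only the first stage is needed. The output has excess risk at most $\epsilon$ with probability at least $2/3$. Since $A/S(K)\ge1$, each client uses $O(A/(\epsilon^2S(K)))$ samples. ∎
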